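# Online Post-processing for Individual Fairness: Tight Bounds for Laplacian Smoothing in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Petersen, Mukherjee, Sun and Yurochkin post-process a model for individual fairness by smoothing its outputs over a similarity graph. Their method needs all outputs at once, and its inductive extension comes without a guarantee. We determine how much is lost when $n$ individuals arrive in uniformly random order and each must receive an irrevocable output on arrival. The measure is the expected value of their objective (squared loss, unnormalized Laplacian, weights in $[0,1]$, regularization strength $\lambda$) relative to its offline minimum.

If the graph is known in advance, we construct a post-processor that loses at most a factor of $2$ on every graph. No smaller constant holds for all $\lambda$. If the graph is revealed together with the individuals, the optimal worst-case factor is $\Theta(1+\lambda\sqrt n)$, and as $n\to\infty$ it tends to $1$ if and only if $\lambda\sqrt n\to0$. A suitably tuned version of the original inductive update attains this rate.

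## 1 Introduction

Individual fairness (IF) requires a machine learning model to give similar outputs to similar people [1]. When the model is already trained, a convenient way to promote IF is to correct its outputs. Petersen *et al.* [2] do so with Graph Laplacian Individual Fairness (GLIF), which balances closeness to the original outputs against smoothness on a similarity graph (see also [3]).

GLIF is transductive: the output for one person depends on the scores of everyone else. Many decisions cannot wait for these scores. Consider an employer who answers applications as they come in. Early on, the model rates statisticians highly and programmers poorly. The two groups are not similar to each other, so nothing appears to need correcting. Later, a few candidates arrive who resemble both groups. GLIF would now pull the two groups together, but the earlier answers have already been sent.

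For new individuals, Petersen *et al.* [2, Section 3.2.3] suggest one coordinate descent step against previously processed points. They do not analyze this update. In this paper we ask how close it, or any other method, can come to the transductive solution when decisions are final. The answer depends sharply on whether the similarity graph is available before the scores. Our contributions, all for the GLIF objective in random arrival order, are as follows.

1. When the graph is known, we construct a $2$-competitive post-processor for every graph and every $\lambda$. It rests on a representation of the objective by random spanning forests.
2. We show that no post-processor, linear or not, has ratio below $2-1/(1+\lambda)$.
3. When the graph is revealed with the individuals, we show that the optimal ratio is $\Theta(1+\lambda\sqrt n)$. The upper bound uses the update of [2] with a frozen reference set of $\lfloor\sqrt n\rfloor$ individuals and a rescaled regularization strength.
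4. We show that applying the same update against *all* earlier outputs has ratio $\Omega(\lambda n/(\lambda+\log n))$. For fixed $\lambda$, this is within a logarithmic factor of doing no post-processing.

## 2 Online Post-processing Problem Formulation

There are $n\ge2$ individuals with model outputs, or scores, $y\in\mathbb R^n$. Their similarity is a symmetric matrix $W$ with entries in $[0,1]$ and zero diagonal. This covers both the kernel weights and the annotator weights of [2]. Let $\mathbb L=D-W$ be the unnormalized Laplacian, where $D$ is the degree matrix. For $\lambda>0$, GLIF minimizes

$$
g_\lambda(f)=\|f-y\|^2+\lambda f^\top\mathbb Lf=\sum_i(f_i-y_i)^2+\lambda\sum_{i<j}W_{ij}(f_i-f_j)^2. \tag{2.1}
$$

Write $M=I+\lambda\mathbb L$ and $P=M^{-1}$. The minimizer is $\hat f=Py$, and the minimum is $\mathrm{OPT}=y^\top(I-P)y$.

The pair $(W,y)$ is fixed first, and the individuals then arrive in uniformly random order. When $i$ arrives, the post-processor sees $y_i$ and must release $f_i$. It knows $n$ and $\lambda$, and it may be randomized and computationally unbounded. We distinguish two settings.

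- **Known graph.** The matrix $W$ is given at the start, for example from annotations of a fixed cohort.
- **Revealed graph.** The weight $W_{ij}$ becomes known once both $i$ and $j$ have arrived.

**Definition 2.1 (Competitive ratio).** The competitive ratio of a post-processor is the smallest $\rho$ such that $\mathbb E\,g_\lambda(f)\le\rho\,\mathrm{OPT}$ for all $(W,y)$.

A useful baseline is to release $f=y$. The eigenvalues of $\mathbb L$ lie in $[0,n]$, so

$$
g_\lambda(y)=\lambda y^\top\mathbb Ly\le(1+\lambda n)\,\mathrm{OPT}. \tag{2.2}
$$

### 2.1 Alternative Online Formulations

Three lines of work are related to this problem. The closest is smoothed online convex optimization, which includes (2.1) on a path whose vertices arrive from left to right, with a prescribed starting value. Goel *et al.* [4] obtain the ratio $\frac12(1+\sqrt{1+4\lambda})$ there and prove it optimal for their class of strongly convex costs. We treat only squared loss, but we allow every graph. In random order, our bound for known graphs does not grow with $\lambda$.

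Second, online and inductive learning on graphs [5, 6, 7] aims to predict unobserved labels. The update in [2] has the form of the induction formula of Delalleau *et al.* [5], and Cesa-Bianchi *et al.* [7] use random spanning trees to bound mistakes. In our problem the current score is observed. The difficulty is that each output is also charged for its disagreement with future outputs.

Third, Gupta and Kamble [8] study IF across time as a constraint on a learner and measure regret in utility. They do not consider a Laplacian objective or compare with a transductive post-processor.

## 3 Random Spanning Forest Individual Fairness

In this section the graph is known. A spanning forest $\phi$ is an acyclic set of edges. Its trees, including isolated vertices, partition the individuals. Let $\Phi$ be the random forest with distribution

$$
\pi(\phi)\ \propto\ \prod_{e\in\phi}\lambda W_e\prod_{C\text{ tree of }\phi}|C|. \tag{3.1}
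$$

Let $r_\phi(i)$ be the **first individual to arrive** in the tree of $\phi$ that contains $i$. Our post-processor releases

$$
f_i=\mathbb E_\Phi\big[y_{r_\Phi(i)}\big], \tag{3.2}
$$

where the average is over forests, with the arrival order held fixed. Since $r_\phi(i)$ arrives no later than $i$, this is a valid online rule. It is deterministic given the order, and each output is a convex combination of scores already seen. We call it GLIF-RSF.

**Theorem 3.1.** *Suppose the graph is known in advance.*

1. *For every $W$, $y$ and $\lambda$, GLIF-RSF in uniformly random order satisfies*
$$\mathbb E f=\hat f\qquad\text{and}\qquad\mathbb E\,g_\lambda(f)\le2\,\mathrm{OPT}.$$
2. *For every $n\ge2$ and $\lambda>0$, every online post-processor has competitive ratio at least $2-\frac1{1+\lambda}$, even on the complete graph with unit weights.*

The BERT experiments of [2] use $\lambda=10$ and $\lambda=30$. At these values the lower bound exceeds $1.90$ and $1.96$, respectively.

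Copying a score within each tree creates jumps between trees, so it is not obvious that (3.2) is smooth. The next lemma shows that the variance removed by averaging over forests pays for the entire fairness penalty.

**Lemma 3.2 (Forest representation).** *For every $f\in\mathbb R^n$,*

$$
g_\lambda(f)=\min_F\ \mathbb E_\Phi\|F(\Phi)-y\|^2,
$$

*where the minimum is over all maps $F$ such that $F(\phi)\in\mathbb R^n$ is constant on each tree of $\phi$ and $\mathbb E_\Phi F(\Phi)=f$.*

The lemma reduces the problem to choosing one value per tree under squared loss. In random order, the first arrival is a uniformly random member of its tree, and in expectation its score costs exactly twice as much as the tree's mean. All proofs are in Appendix A.

### 3.1 Prior Work on Random Spanning Forests

We use one known fact, the matrix-forest theorem [9]; see also [10] and [11, Section II]. Choose a spanning forest with one marked root per tree, with probability proportional to $\prod_e\lambda W_e$. Then the probability that the root of $i$ is $j$ equals $P_{ij}$.

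Forgetting the roots gives (3.1), and given the forest each root is uniform in its tree. Hence, if $\Pi_\phi$ is the orthogonal projection that averages a vector over each tree,

$$
\mathbb E_\Phi\Pi_\Phi=P. \tag{3.3}
$$

Pilavcı *et al.* [11] use this fact to estimate $Py$ offline, by copying either the root's value or the tree's mean. A single term of (3.2) has the same law as their first estimator. What we add is that one arrival order chooses the roots of all forests simultaneously. The resulting average generally differs from $Py$, and Lemma 3.2 controls its objective value. The factor of two for a uniformly chosen center is classical in $k$-means clustering [12].

### 3.2 Extensions of the Basic Method

#### 3.2.1 Multi-dimensional Output

For vector outputs, (2.1) is a sum over coordinates. All our upper bounds therefore extend by applying the methods coordinatewise. GLIF-RSF maps probability vectors to probability vectors.

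#### 3.2.2 Sampling Finitely Many Forests

The average in (3.2) may have exponentially many terms, but it can be sampled.

**Proposition 3.3.** *Averaging over $N$ independent forests drawn from (3.1) gives competitive ratio at most $2+(n-1)/N$.*

The forests are drawn before anyone arrives. Wilson's algorithm draws each in at most $n(1+\lambda n)$ expected random walk steps [11, Section II-C]. Each arrival then takes $O(N)$ operations.

#### 3.2.3 Other Arrival Orders

**Proposition 3.4.** *If, for every set $C$, each member is the first arrival in $C$ with probability at most $\kappa/|C|$, then GLIF-RSF satisfies $\mathbb E\,g_\lambda(f)\le(1+\kappa)\,\mathrm{OPT}$. For every fixed order it satisfies $g_\lambda(f)\le n\,\mathrm{OPT}$. No post-processor guarantees a factor below $1+\frac{\lambda}{1+\lambda}(n-1)$ for all fixed orders.*

The first condition holds, for example, for independent exponential arrival times whose rates differ by at most a factor of $\kappa$. As $\lambda\to\infty$, the same rule is thus optimal for both random and adversarial order.

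## 4 Revealed Graphs and the Inductive Update

GLIF-RSF uses the similarities of individuals who have not yet arrived. We now show that this information is necessary for a constant ratio. Let $\rho^\star(n,\lambda)$ be the infimum of the competitive ratios achievable with a revealed graph.

**Theorem 4.1.** *Let $n\ge144$ and $s=\lambda\sqrt n$. In uniformly random order, with weights in $[0,1]$,*

$$
1+\frac{s^2}{256(1+s)}\ \le\ \rho^\star(n,\lambda)\ \le\ 305\max\{1,s\}.
$$

*The lower bound holds already for binary $W$. If $s\le1$, then also*

$$
\rho^\star(n,\lambda)\le(1+9\sqrt s)^2(1+2s)+4s+4/\sqrt n. \tag{4.1}
$$

*Consequently, $\rho^\star=\Theta(1+\lambda\sqrt n)$. As $n\to\infty$, $\rho^\star\to1$ if and only if $\lambda\sqrt n\to0$.*

The lower bound is the example from the introduction, with about $\sqrt n$ candidates who resemble both groups. Fewer such candidates would contribute less to the penalty. With more of them, one would be seen before many decisions had been made.

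For the upper bound, fix $\beta>0$. For a set $T$ of individuals, define

$$
\mathcal E_T(v)=\beta\sum_{\{i,j\}\subseteq T}W_{ij}(v_i-v_j)^2,\qquad
u^T=\arg\min_{v\in\mathbb R^T}\Big\{\sum_{i\in T}(v_i-y_i)^2+\mathcal E_T(v)\Big\}. \tag{4.2}
$$

Thus $u^T$ is GLIF on $T$ with strength $\beta$. Given a reference set $S$, the inductive update of [2] assigns to each $i\notin S$ the output

$$
f_i=\frac{y_i+\beta\sum_{\ell\in S}W_{i\ell}u^S_\ell}{1+\beta\sum_{\ell\in S}W_{i\ell}}. \tag{4.3}
$$

This update never looks at the similarity between two new individuals. Nevertheless, it controls their disagreement.

**Theorem 4.2.** *Let $S$ be a uniformly random set of size $m$, where $1\le m\le n-2$, and suppose that $\beta=\lambda(n-1)/(m+1)$ is at most $1$. For every $(W,y)$, the outputs (4.3) satisfy*

$$
\mathbb E\Big[\sum_{i\notin S}(f_i-y_i)^2+\lambda\sum_{\substack{i<j\\ i,j\notin S}}W_{ij}(f_i-f_j)^2\Big]\le(1+9\sqrt\beta)^2\,\mathrm{OPT}.
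$$

The proof is a stability argument in the spirit of Bousquet and Elisseeff [13], with two individuals left out. It needs no bound on the scores and no assumption on the dimension, density or connectivity of the data.

The post-processor behind Theorem 4.1 releases the first $m=\lfloor\sqrt n\rfloor$ scores unchanged. It then computes $u^S$ on these individuals for internal use, and applies (4.3) to everyone else with $\beta=\min\{\lambda,n^{-1/2}\}(n-1)/(m+1)$.

One might instead add every processed individual to the reference set. Writing $j\prec i$ when $j$ arrives before $i$, this gives

$$
f_i=\frac{y_i+\lambda\sum_{j\prec i}W_{ij}f_j}{1+\lambda\sum_{j\prec i}W_{ij}}. \tag{4.4}
$$

This version can be much worse, because early outputs keep reproducing themselves.

**Proposition 4.3.** *For even $n$, the competitive ratio of (4.4) in uniformly random order is at least $\dfrac{\lambda n}{16(\lambda+1+\ln n)}$.*

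## 5 Summary and Discussion

We determined the cost of making Laplacian post-processing irrevocable in random arrival order. Not knowing the future scores costs at most a factor of two, and this constant is sharp. Not knowing the future similarities as well raises the worst-case factor to $\Theta(1+\lambda\sqrt n)$.

Two limitations deserve emphasis. First, the random-order guarantees concern the expected value of (2.1). They do not imply a Lipschitz condition for every pair, and they do not cover the normalized random walk or KL objectives of [2]. Second, the lower bounds are worst-case statements. We have run no experiments, and particular data sets may be much easier.

## Appendix A: Proofs of the Main Theorems

Our lower bounds for general post-processors use two observations. First, completing the square and applying Cauchy–Schwarz gives, for every $z\ne0$,

$$
g_\lambda(f)-\mathrm{OPT}=(f-\hat f)^\top M(f-\hat f)\ \ge\ \frac{\big(z^\top(f-\hat f)\big)^2}{z^\top Pz}. \tag{A.1}
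$$

Second, a competitive method cannot change a score while the instance might still have zero cost.

**Lemma A.1.** *Consider a post-processor with finite competitive ratio, an instance and an arrival order. Suppose that, through the first $t$ arrivals, it receives the same information as on some instance with $\mathrm{OPT}=0$ under that order. Then, almost surely, $f_i=y_i$ for these $t$ individuals.*

*Proof.* On the second instance, $\mathbb E\,g_\lambda(f)=0$. Each order has positive probability, so the outputs equal the scores almost surely under the given order. The law of the first $t$ outputs depends only on the information received by then. ∎

The same argument applies when the guarantee is required for every fixed order.

### A.1 Proof of Lemma 3.2

Let $F$ be admissible and put $z=Mf$. Since $\Pi_\Phi$ is an orthogonal projection that fixes $F(\Phi)$, equation (3.3) gives

$$
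\mathbb E_\Phi\langle F,\Pi_\Phi z\rangle=\mathbb E_\Phi\langle F,z\rangle=f^\top Mf,
\qquad
\mathbb E_\Phi\|\Pi_\Phi z\|^2=z^\top Pz=f^\top Mf.
$$

Hence $\mathbb E_\Phi\|F-\Pi_\Phi z\|^2=\mathbb E_\Phi\|F\|^2-f^\top Mf$. As $g_\lambda(f)=f^\top Mf-2f^\top y+\|y\|^2$, we obtain

$$
\mathbb E_\Phi\|F-y\|^2=g_\lambda(f)+\mathbb E_\Phi\|F-\Pi_\Phi z\|^2\ \ge\ g_\lambda(f).
$$

Equality holds for $F(\phi)=\Pi_\phi z$, which is constant on trees and has mean $Pz=f$. ∎

### A.2 Proof of Theorem 3.1

For a set $C$ with mean score $\bar y_C$, let

$$
V(C)=\sum_{i\in C}(y_i-\bar y_C)^2=\frac1{|C|}\sum_{\{i,j\}\subseteq C}(y_i-y_j)^2. \tag{A.2}
$$

By (3.3),

$$
\mathrm{OPT}=\mathbb E_\Phi\,y^\top(I-\Pi_\Phi)y=\mathbb E_\Phi\sum_{C\text{ tree of }\Phi}V(C). \tag{A.3}
$$

**Proof of Part 1.** For a fixed order, set $F(\phi)_i=y_{r_\phi(i)}$. This vector is constant on trees, and its mean over forests is (3.2). Lemma 3.2 gives

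$$
g_\lambda(f)\le\mathbb E_\Phi\|F-y\|^2. \tag{A.4}
$$

If $r$ is the first arrival in a tree $C$, the contribution of $C$ to $\|F-y\|^2$ is

$$
\sum_{i\in C}(y_i-y_r)^2=V(C)+|C|(y_r-\bar y_C)^2. \tag{A.5}
$$

For a fixed forest and a random order, $r$ is uniform in $C$, so (A.5) has mean $2V(C)$. Averaging over both the order and the forest, (A.3) yields

$$
\mathbb E\,g_\lambda(f)\le\mathbb E\|F-y\|^2=2\,\mathrm{OPT}. \tag{A.6}
$$

Likewise, the mean of $F(\phi)$ over orders is $\Pi_\phi y$. Thus $\mathbb Ef=Py=\hat f$.

**Proof of Part 2.** On the complete graph, $P=(I+\lambda\mathbf 1\mathbf 1^\top)/(1+\lambda n)$. Let $\bar y$ be the mean score and $\gamma=\lambda n/(1+\lambda n)$. Then

$$
y_i-\hat f_i=\gamma(y_i-\bar y),\qquad \mathrm{OPT}=\gamma\sum_i(y_i-\bar y)^2,\qquad P_{ii}=\frac{1+\lambda}{1+\lambda n}.
$$

Let $i$ be the first arrival. The information at that moment is consistent with all scores being equal to $y_i$, an instance with $\mathrm{OPT}=0$. By Lemma A.1, a method with finite ratio releases $f_i=y_i$. Taking $z=\mathbf 1_{\{i\}}$ in (A.1) gives

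$$
g_\lambda(f)-\mathrm{OPT}\ \ge\ \frac{\lambda}{1+\lambda}\,\gamma n\,(y_i-\bar y)^2. \tag{A.7}
$$

Since $i$ is uniform, the right side has mean $\frac\lambda{1+\lambda}\mathrm{OPT}$. Any nonconstant $y$ proves the claim. ∎

### A.3 Proof of Proposition 3.3

Let $f^{(N)}$ be the average of $N$ copies of $F$, with independent forests and a common order. Given the order, it has mean $f$ and covariance $1/N$ times that of $F$. Since $g_\lambda$ is quadratic,

$$
\mathbb E\,g_\lambda(f^{(N)})=\Big(1-\frac1N\Big)\mathbb E\,g_\lambda(f)+\frac1N\,\mathbb E\,g_\lambda(F).
$$

By (A.6), it suffices to prove $\lambda\,\mathbb E F^\top\mathbb LF\le(n-1)\,\mathrm{OPT}$.

Only edges $e$ that join two different trees $A,B$ of $\phi$ contribute. The first arrivals in $A$ and $B$ are independent and uniform. With $C=A\cup B$, the pair $(\phi,e)$ therefore contributes

$$
\frac{\pi(\phi)\lambda W_e}{|A||B|}\sum_{a\in A,\,b\in B}(y_a-y_b)^2
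=\frac{\pi(\phi\cup\{e\})}{|C|}\sum_{a\in A,\,b\in B}(y_a-y_b)^2
\le\pi(\phi\cup\{e\})\,V(C),
$$

by (3.1) and (A.2). The map $(\phi,e)\mapsto(\phi\cup\{e\},e)$ is a bijection onto forests with a marked edge. Each tree has at most $n-1$ edges, so summing and using (A.3) completes the proof. ∎

### A.4 Proof of Proposition 3.4

Under the first condition, (A.5) has mean at most $(1+\kappa)V(C)$. For any fixed order, its left side is at most $|C|V(C)\le nV(C)$ by (A.2). Both upper bounds now follow from (A.3) and (A.4).

For the lower bound, take the complete graph, set $y=\mathbf 1_{\{i\}}$ and let $i$ arrive first. Then $\mathrm{OPT}=\gamma(1-1/n)$ and $(y_i-\bar y)^2=(1-1/n)^2$. The right side of (A.7) equals $\frac\lambda{1+\lambda}(n-1)\,\mathrm{OPT}$. ∎

### A.5 Proof of Theorem 4.2

Let $\Psi(T)$ be the minimum value in (4.2), and write $T-j$ for $T\setminus\{j\}$. Vectors are restricted to smaller index sets where needed. Put

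$$
e_i^T(v)=\beta\sum_{\ell\in T}W_{i\ell}(v_i-v_\ell)^2,\qquad\text{so that}\qquad\sum_{i\in T}e_i^T(v)=2\mathcal E_T(v).
$$

**Lemma A.2.** *For $j\in T$, the vector $\eta=u^{T-j}-u^T$ on $T-j$ satisfies*
$$\|\eta\|^2+\mathcal E_{T-j}(\eta)\le\beta\,e_j^T(u^T).$$

*Proof.* Let $M'=I+\beta\mathbb L'$, where $\mathbb L'$ is the Laplacian of the graph induced on $T-j$. Subtracting the first-order conditions of the two problems gives $M'\eta=r$, with $r_\ell=\beta W_{\ell j}(u^T_\ell-u^T_j)$. Since $M'\succeq I$ and $W_{\ell j}^2\le W_{\ell j}$,

$$
\eta^\top M'\eta=r^\top(M')^{-1}r\le\|r\|^2\le\beta\,e_j^T(u^T).\qquad∎
$$

**Step 1: Removing two individuals.** Fix $T$ with $|T|=m+2$, and write $u=u^T$ and $\Psi=\Psi(T)$. For distinct $i,j\in T$, let $f_i^j$ be the output (4.3) for $i$ with reference set $S=T\setminus\{i,j\}$. Decompose

$$
f_i^j-u_i=\eta_i^j+\zeta_i^j,\qquad \eta^j=u^{T-j}-u,\qquad \zeta_i^j=f_i^j-u_i^{T-j}.
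$$

Summing Lemma A.2 over $j$ gives

$$
\sum_{j\in T}\big(\|\eta^j\|^2+\mathcal E_{T-j}(\eta^j)\big)\le2\beta\Psi. \tag{A.8}
$$

Let $d_i^j=\sum_{\ell\in S}W_{i\ell}$, and let $\delta=u^S-u^{T-j}$ on $S$. The first-order condition for $u_i^{T-j}$ is (4.3) with $u^{T-j}$ in place of $u^S$. Therefore

$$
\zeta_i^j=\frac{\beta\sum_{\ell\in S}W_{i\ell}\delta_\ell}{1+\beta d_i^j}.
$$

By Cauchy–Schwarz, the squared numerator is at most $\beta^2d_i^j\|\delta\|^2$. Applying Lemma A.2 to the removal of $i$ from $T-j$, and then using $u^{T-j}=u+\eta^j$, we get

$$
(\zeta_i^j)^2\le\frac{\beta\|\delta\|^2}{1+\beta d_i^j}
\le\frac{\beta^2e_i^{T-j}(u^{T-j})}{1+\beta d_i^j}
\le\frac{2\beta^2\big(e_i^T(u)+e_i^{T-j}(\eta^j)\big)}{1+\beta d_i^j}. \tag{A.9}
$$

**Step 2: Summing the errors.** Sums over $i\ne j$ below run over ordered pairs in $T$. Let $c_{ij}=\frac1{m+1}+2\beta W_{ij}$, so that $c_{ij}\le3$. Because $\beta W_{ij}\le1$, we have $1+\beta d_i^j\ge\beta\sum_{\ell\in T}W_{i\ell}$. It follows that

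$$
\sum_{j\in T-i}\frac{c_{ij}}{1+\beta d_i^j}\le1+2=3\qquad\text{for every }i.
$$

Use this bound for the first term in (A.9), and use $c_{ij}\le3$ and (A.8) for the second. This yields

$$
\sum_{i\ne j}c_{ij}(\zeta_i^j)^2\le2\beta^2\big(6\Psi+12\beta\Psi\big)\le36\beta\Psi.
$$

Also, (A.8) gives $\sum_{i\ne j}c_{ij}(\eta_i^j)^2\le6\beta\Psi$. Since $6+\sqrt6<9$, the triangle inequality implies

$$
\sum_{i\ne j}c_{ij}(f_i^j-u_i)^2\le81\beta\Psi. \tag{A.10}
$$

**Step 3: Bounding the cost on $T$.** Define

$$
Z(T)=\sum_{i\ne j}\Big[\frac{(f_i^j-y_i)^2}{m+1}+\frac\beta2W_{ij}(f_i^j-f_j^i)^2\Big].
$$

This is the squared norm of a vector that depends affinely on the numbers $f_i^j$. Replacing each $f_i^j$ by $u_i$ turns $Z(T)$ into $\Psi$. By $(a-b)^2\le2a^2+2b^2$, the squared distance between the two vectors is at most the left side of (A.10). Hence

$$
Z(T)\le(1+9\sqrt\beta)^2\,\Psi(T). \tag{A.11}
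$$

**Step 4: Averaging over $T$.** Draw $S$, and then a uniform ordered pair $(i,j)$ of distinct individuals outside it. The set $T=S\cup\{i,j\}$ is uniform, and $(i,j)$ is a uniform ordered pair in $T$. The expectation in the theorem equals

$$
(n-m)\,\mathbb E(f_i^j-y_i)^2+\frac\lambda2(n-m)(n-m-1)\,\mathbb E\big[W_{ij}(f_i^j-f_j^i)^2\big].
$$

Since $\lambda(n-1)=\beta(m+1)$, this is at most $\frac n{m+2}\mathbb EZ(T)$. Finally, using $\hat f$ as a candidate in (4.2),

$$
\mathbb E\Psi(T)\le\frac{m+2}n\|\hat f-y\|^2+\beta\frac{(m+2)(m+1)}{n(n-1)}\hat f^\top\mathbb L\hat f=\frac{m+2}n\,\mathrm{OPT}.
$$

Combining these two bounds with (A.11) proves the theorem. ∎

### A.6 Proof of Theorem 4.1

#### A.6.1 Upper bounds

First suppose $s\le1$. The set $S$ of the first $m=\lfloor\sqrt n\rfloor$ arrivals is uniform, and we have $\beta\le s$ and $\lambda m\le s$. Let $R$ be the quantity inside the expectation in Theorem 4.2. Since $f=y$ on $S$, the only other terms of $g_\lambda(f)$ come from pairs that meet $S$.

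For $i\in S$ and $j\notin S$, use $(y_i-f_j)^2\le2(y_i-y_j)^2+2(f_j-y_j)^2$. Each $j\notin S$ belongs to $m$ such pairs, so

$$
g_\lambda(f)\le(1+2\lambda m)R+2\lambda\sum_{\{i,j\}\cap S\ne\emptyset}W_{ij}(y_i-y_j)^2.
$$

A given pair meets $S$ with probability at most $2m/n$. Theorem 4.2 and (2.2) now give

$$
\mathbb E\,g_\lambda(f)\le\Big[(1+2s)(1+9\sqrt s)^2+\frac{4m}n(1+\lambda n)\Big]\mathrm{OPT}.
$$

This proves (4.1), whose right side is at most $305$.

If $s>1$, the post-processor runs as it would for $\lambda_0=n^{-1/2}$. We have $g_\lambda\le s\,g_{\lambda_0}$ and $\min g_{\lambda_0}\le\min g_\lambda$, so its ratio is at most $305s$.

#### A.6.2 Lower bound

**Step 1: The instance.** Choose $h\in\{\lfloor\sqrt n\rfloor,\lfloor\sqrt n\rfloor+1\}$ with $n-h$ even, and let $k=(n-h)/2$. Split the individuals into sets $A,B,H$ of sizes $k,k,h$, with scores $1,-1,0$, respectively. Pairs with one member in $A$ and one in $B$ have weight $0$. All other pairs have weight $1$. This is the threshold graph of three equally spaced locations on a line, with $H$ in the middle.

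Direct computation gives $\mathbb Ly=hy$. It also gives $\mathbb Lv=(k+h)v$ whenever $v$ vanishes on $H$ and sums to zero on each of $A$ and $B$. With $\gamma=\lambda h/(1+\lambda h)$, we obtain

$$
y-\hat f=\gamma y,\qquad\mathrm{OPT}=2k\gamma.
$$

**Step 2: Forced decisions.** Deleting all edges at $H$ produces an instance with $\mathrm{OPT}=0$. The two instances look the same until a member of $H$ arrives. By Lemma A.1, a post-processor with finite ratio releases all earlier scores unchanged.

Generate the order from independent uniform arrival times in $[0,1]$. Put $q=1/(2h)$ and $a=\lfloor kq\rfloor$. Since $h\le\sqrt n+1$ and $n\ge144$,

$$
a\ge\frac n{4h}-\frac54\ge\frac{\sqrt n}4-\frac32\ge\frac{\sqrt n}8.
$$

No member of $H$ arrives by time $q$ with probability $(1-q)^h\ge\frac12$. A binomial variable is at least the floor of its mean with probability at least $\frac12$ [14]. We apply this to the numbers of arrivals from $A$ and from $B$ by time $q$. The three events are independent. So, with probability at least $\frac18$, there are sets $A'\subseteq A$ and $B'\subseteq B$ of size $a$ on which $f=y$.

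**Step 3: Their cost.** On this event, take $z=(\mathbf 1_{A'}-\mathbf 1_{B'})/a$. Then $z^\top(f-\hat f)=2\gamma$. Moreover $z=y/k+v$, where $v$ is as in Step 1 and $\|v\|^2\le\|z\|^2=2/a$. As $h,a\ge\sqrt n/8$,

$$
z^\top Pz\le\frac2{k(1+\lambda h)}+\frac2{a(1+\lambda k)}\le\frac2{\lambda k}\Big(\frac1h+\frac1a\Big)\le\frac{32}{ks}.
$$

Whatever the remaining outputs are, (A.1) implies

$$
g_\lambda(f)-\mathrm{OPT}\ge\frac{\gamma^2ks}8=\frac{\gamma s}{16}\,\mathrm{OPT}.
$$

Off this event, $g_\lambda(f)\ge\mathrm{OPT}$. Finally, $h\ge\sqrt n/2$ gives $\gamma\ge s/(2(1+s))$, and therefore

$$
\frac{\mathbb E\,g_\lambda(f)}{\mathrm{OPT}}\ge1+\frac{\gamma s}{128}\ge1+\frac{s^2}{256(1+s)}.\qquad∎
$$

### A.7 Proof of Proposition 4.3

Take groups $A,B$ of size $k=n/2$, with scores $1$ and $-1$. The weights are $1$ within each group and $\varepsilon=1/(4(\lambda+1+\ln n))$ between the groups. By induction, all outputs of (4.4) lie in $[-1,1]$.

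Let $b_t$ be the mean of $1-f_i$ over the first $t$ arrivals from $A$, with $b_0=0$. Suppose the next arrival $i\in A$ is preceded by $N_t$ members of $B$. Then (4.4) gives

$$
1-f_i\le b_t+\frac{2\lambda\varepsilon N_t}{1+\lambda t},
\qquad\text{and hence}\qquad
b_{t+1}\le b_t+\frac{2\lambda\varepsilon N_t}{(t+1)(1+\lambda t)}.
$$

In random order, $\mathbb EN_t=k(t+1)/(k+1)\le t+1$. Thus

$$
\mathbb Eb_k\le2\varepsilon\sum_{t=0}^{k-1}\frac\lambda{1+\lambda t}\le2\varepsilon(\lambda+1+\ln n)=\frac12.
$$

The group means of the outputs therefore satisfy $\mathbb E\bar f_A\ge\frac12$ and, by symmetry, $\mathbb E\bar f_B\le-\frac12$. Keeping only the pairs between the groups and applying Jensen's inequality,

$$
\mathbb E\,g_\lambda(f)\ge\lambda\varepsilon k^2\,\mathbb E(\bar f_A-\bar f_B)^2\ge\lambda\varepsilon k^2.
$$

Since $\mathrm{OPT}\le g_\lambda(0)=n$, the ratio is at least $\lambda\varepsilon n/4$, as claimed. ∎
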